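\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title[Birth control and seasonal mortality]{Birth control and seasonal mortality in Lotka--McKendrick models with diffusion: a regularity threshold for null controllability}
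\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study a diffusing age-structured population whose control acts only on the newborns, and only in an open part $\omega$ of the habitat. The vital rates do not depend on position, and the mortality contains a time-dependent term $m(a,t)$. The net fertility is smooth and positive inside the fertile window, and vanishes to order $q>0$ at its first age and to order $p>0$ at its last age. For every $0<\gamma<\min(p,q)$ and every period, we construct a nonnegative time-periodic $m$, arbitrarily small in $C^\gamma$, for which the system is exactly null controllable from every nonempty $\omega$. The control time is large but independent of $\omega$, and no sign constraint is imposed. Conversely, if $m\in C^\gamma$ with $\gamma>p$ and the complement of $\omega$ has positive measure, null controllability fails in every time. This includes the case $m=0$, for which the opposite has been stated. When $q\ge p$, the critical H\"older exponent of the mortality is therefore exactly $p$.

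\smallskip
\noindent{\bf Keywords:} null controllability; birth control; time-dependent mortality; renewal equation; population dynamics.

\section{Introduction}

Since the work of Lotka, age-structured populations have been understood through their births: each cohort spreads its offspring over later times, and these offspring form the next cohorts. It is natural to act on such a population at birth, for instance by releasing or removing eggs. In practice this can be done only in part of the habitat. An individual born elsewhere is then out of reach for its whole life, and so are those of its children who are also born elsewhere. Whether the population can nevertheless be driven exactly to zero is the problem of null controllability by localized birth control.

Bargo and Simpor\'e \cite{BS} state a positive answer for time-independent vital rates and use it as the hypothesis of their exponential turnpike theorem. Their first open problem concerns the influence of a mortality that varies in time. We show that, for null controllability, this influence is decisive and is governed by the regularity of the variation.

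The system is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t y+\partial_a y-\Delta y+\bigl(\mu(a)+m(a,t)\bigr)y=0 & \text{in }\Omega\times(0,A)\times(0,T),\\[1mm]
\partial_\nu y=0 & \text{on }\partial\Omega\times(0,A)\times(0,T),\\[1mm]
y(x,0,t)=\one_\omega(x)v(x,t)+\displaystyle\int_0^A\beta(a)y(x,a,t)\,da & \text{in }\Omega\times(0,T),\\[3mm]
y(x,a,0)=y_0(x,a) & \text{in }\Omega\times(0,A).
\end{array}\right.
\end{equation}
Here:
\begin{itemize}
\item the habitat $\Omega$ is a bounded connected open set with $C^\infty$ boundary, in any dimension;
\item $y(x,a,t)$ is the density at position $x$, age $a$ and time $t$, and $A<\infty$ is the maximal age;
\item the control $v$ acts in a nonempty open set $\omega\subset\Omega$, and neither $v$ nor $y$ is required to have a sign;
\item $\beta$ is the fertility and $\mu$ is the intrinsic mortality;
\item $m$ is an additional mortality, bounded and continuous on $[0,A]\times\R$. We call it \emph{seasonal} if it is periodic in $t$.
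\end{itemize}
The survival probability and the net fertility are
\[
\pi(a)=\exp\Bigl(-\int_0^a\mu(s)\,ds\Bigr),\qquad k(a)=\beta(a)\pi(a),
\]
and $k$ is extended by zero to $\R$. Throughout the paper we assume
\[
(H_1):\quad \mu\ge0,\qquad \mu\in L^1_{loc}([0,A)),\qquad \int_0^A\mu(a)\,da=+\infty,
\]
\[
(H_2):\quad\left\{\begin{array}{l}
\beta\in L^\infty(0,A),\quad k=0\text{ outside }(a_b,a_f),\text{ where }0\le a_b<a_f\le A,\\[1mm]
k(a)=(a-a_b)^q\,(a_f-a)^p\,\kappa(a)\text{ on }(a_b,a_f),\\[1mm]
p,q>0,\quad \kappa\in C^\infty([a_b,a_f]),\quad \min\kappa>0 .
\end{array}\right.
\]
Thus $a_b$ and $a_f$ are the first and last fertile ages. Nothing is assumed about the size of the reproduction number $\int k$.

We first construct arbitrarily small seasonal mortalities of class $C^\gamma$, for any $0<\gamma<\min(p,q)$, which make \eqref{sys} null controllable in large time from every $\omega$. We then prove that no mortality of class $C^\gamma$ with $\gamma>p$ can do this, unless $\omega$ has full measure in $\Omega$.

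\section{Well-posedness and the renewal equation}\label{s2}

\noindent{\bf Notation.}
We put $X=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $H=L^2(0,A;X)$. The Neumann heat semigroup on $X$ is $e^{t\Delta}$, and $\Pi_\Lambda$ is the spectral projector of $-\Delta$ on $[0,\Lambda]$. For an integer $r\ge0$, $C^r$ is the space of functions with bounded continuous derivatives up to order $r$. For non-integer $\gamma>0$, $C^\gamma$ is the corresponding H\"older space. Sobolev spaces, always in one variable, are denoted by $H^r$. Constants $C$ and $C_r$ may change from line to line.

\medskip
It is convenient to let the system start at an arbitrary time $t_0$; in \eqref{sys}, $t_0=0$. We label cohorts by their date of birth $s$ and set
\[
b(s)=y(\cdot,0,s)\quad(s>t_0),\qquad b(s)=\frac{y_0(\cdot,t_0-s)}{\pi(t_0-s)}\quad(t_0-A<s<t_0).
\]
With $s\vee t_0=\max(s,t_0)$, let
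\[
E(t,s)=\exp\Bigl(-\int_{s\vee t_0}^t m(r-s,r)\,dr\Bigr).
\]
Integration along the characteristics gives
\begin{equation}\label{char}
y(\cdot,t-s,t)=\pi(t-s)\,E(t,s)\,e^{(t-(s\vee t_0))\Delta}\,b(s),\qquad t>t_0,\quad t-A<s<t,
\end{equation}
and the birth law becomes the renewal equation
\begin{equation}\label{ren}
b(t)=\one_\omega v(t)+\int_{t-a_f}^t k(t-s)\,E(t,s)\,e^{(t-(s\vee t_0))\Delta}\,b(s)\,ds,\qquad t>t_0 .
\end{equation}
Let $F(t)$ be the part of this integral that comes from $s<t_0$. Since $\pi$ is nonincreasing,
\begin{equation}\label{F}
\|F(t)\|\le C\|y_0\|_H,\qquad F(t)=0\quad\text{for }t>t_0+a_f .
\end{equation}
Equation \eqref{ren} is a Volterra equation of the second kind with bounded kernel and source $F+\one_\omega v$. By Picard iteration, it has a unique solution $b\in L^2(t_0,T;X)$ for all $y_0\in H$ and $v\in L^2(t_0,T;L^2(\omega))$.

\begin{definition}
The solution of \eqref{sys} is the function $y$ given by \eqref{char}--\eqref{ren}. The system is \emph{null controllable in time $T$} if for every $y_0\in H$ there is $v\in L^2(\omega\times(0,T))$ such that $y(\cdot,\cdot,T)=0$.
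\end{definition}

The operators $e^{t\Delta}$ are injective, so \eqref{char} shows that
\begin{equation}\label{null}
y(\cdot,\cdot,T)=0\quad\Longleftrightarrow\quad b=0\ \text{ a.e. on }(T-A,T).
\end{equation}
We use two known properties of the Neumann Laplacian.

\begin{lemma}\label{heat}
\begin{itemize}
\item[(i)] If $t>0$, $z\in X$, and $e^{t\Delta}z$ vanishes on a subset of $\Omega$ of positive measure, then $z=0$.
\item[(ii)] There is $C=C(\Omega,\omega)$ such that $\|z\|\le Ce^{C\sqrt\Lambda}\|z\|_{L^2(\omega)}$ for all $\Lambda>0$ and $z\in\Pi_\Lambda X$.
\end{itemize}
\end{lemma}

Assertion (i) holds because $e^{t\Delta}z$ is real analytic in the connected set $\Omega$. Assertion (ii) is the spectral inequality of \cite{LR,JL}; see \cite{Lu,BM} for Neumann conditions. It shows that $\Pi_\Lambda\one_\omega$ is invertible on $\Pi_\Lambda X$. Composing the inverse with the restriction to $\omega$, we obtain linear maps
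\begin{equation}\label{L}
L_\Lambda:\Pi_\Lambda X\to L^2(\omega),\qquad \Pi_\Lambda\one_\omega L_\Lambda=\Id,\qquad \|L_\Lambda\|\le Ce^{C\sqrt\Lambda}.
\end{equation}

\section{Main Results}

Our main result is the following construction.

\begin{theorem}[Null controllability under seasonal mortality]\label{thA}
Assume $(H_1)$--$(H_2)$. Let $0<\gamma<\min(p,q)$ and $P>0$. There is a time $T>A$, depending only on $k$, $A$, $\gamma$ and $P$, such that for every $\eta>0$ one can find $m\in C^\gamma([0,A]\times\R)$ with
\[
m\ge0,\qquad m(a,t+P)=m(a,t),\qquad \|m\|_{C^\gamma}\le\eta,
\]
for which \eqref{sys} is null controllable in time $T$, for every habitat $\Omega$ and every nonempty open set $\omega\subset\Omega$.

The null control can be chosen linear in $y_0$, continuous in time with values in $L^2(\omega)$, and supported in a time interval of length less than $P$. It satisfies
\begin{equation}\label{cost}
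\sup_{0\le t\le T}\|v(t)\|_{L^2(\omega)}\le C\|y_0\|_H,
\end{equation}
where $C$ does not depend on $y_0$.
\end{theorem}

The second theorem limits the regularity of any such mortality, whether or not it is small or periodic.

\begin{theorem}[Lack of null controllability]\label{thB}
Assume $(H_1)$--$(H_2)$ and $|\Omega\setminus\omega|>0$. Let $m\in C^\gamma([0,A]\times\R)$, where either $\gamma>p$, or $\gamma=p$ is an integer. If a solution of \eqref{sys} satisfies $y(\cdot,\cdot,T)=0$ for some $T>0$, then
\[
v=0\qquad\text{and}\qquad y_0=0\ \text{ a.e. in }\Omega\times(0,a_f).
\]
\end{theorem}

In other words, the only populations that can be driven to zero are those already past the age of reproduction, and these die out by themselves. The two theorems together identify the threshold.

\begin{corollary}\label{cor}
Assume $(H_1)$--$(H_2)$, $q\ge p$ and $|\Omega\setminus\omega|>0$. Let $\gamma>0$, with $\gamma\ne p$ if $p$ is not an integer. There is $m\in C^\gamma([0,A]\times\R)$ for which \eqref{sys} is null controllable in some time if and only if $\gamma<p$.
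\end{corollary}

\begin{remark}\label{remBS}
Take $0<a_b<a_f<A$, $\beta_0>0$, and
\[
\mu(a)=\frac1{A-a},\qquad \beta(a)=\beta_0\,(a-a_b)_+^2\,(a_f-a)_+^2 .
\]
These rates satisfy the hypotheses of \cite{BS}, and they satisfy ours with $p=q=2$. For every $\alpha<1$, a seasonal mortality as small as we like in $C^{1+\alpha}$ makes the system null controllable. If $|\Omega\setminus\omega|>0$, no mortality $m$ of class $C^2$ does.

In particular, item 3 of \cite[Theorem 3.4]{BS}, which asserts null controllability for $m=0$ and $T>A$, does not hold for such $\omega$. The control proposed there is minus the birth rate divided by $\one_\omega$, a formula which is valid when $\omega=\Omega$. This affects the hypothesis of the turnpike theorem \cite[Theorem 3.5]{BS}. We make no claim about its conclusion.
\end{remark}

\begin{remark}
The time in Theorem \ref{thA} does not depend on $\eta$. The constant in \eqref{cost}, however, must tend to infinity as $\eta\to0$ when $|\Omega\setminus\omega|>0$. Indeed, the solution operator of \eqref{ren} depends continuously on $m\in L^\infty$. A weak limit of bounded null controls would thus be a null control for $m=0$, contrary to Theorem \ref{thB}.
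\end{remark}

We now compare these statements with earlier work.

In population dynamics, null controllability is well understood when the control acts on a whole interval of ages. See \cite{BIM,HMT} and the recent paper \cite{Ol} for models without diffusion, and \cite{HT,MTZ} for models with diffusion. Each cohort is then exposed to the control for a positive time. For a localized control at the single age $a=0$, Kavian and Traor\'e \cite{KT} obtained approximate controllability, and Simpor\'e, Ndiaye, Traor\'e and Seck \cite{SNTS} treated the low frequencies and the long-time limit. Apart from the statement discussed in Remark \ref{remBS}, we know of no earlier result of exact null controllability in finite time by such a control when reproduction also takes place outside $\omega$.

A birth control also resembles two problems for the heat equation. First, it gives each cohort a single impulse, and finitely many localized impulses do not yield null controllability \cite{QW}. Second, \eqref{ren} is an equation with memory, and memory generally destroys null controllability from a fixed region \cite{GI,SV}. The known remedies are to move the control region \cite{CZZ}, or to let the kernel vanish very fast at the final time (see the account in \cite[Section 1.3]{SV}). In Theorem \ref{thA} the region is fixed, and the kernel stays uniformly close, in ratio, to one for which null controllability fails.

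Several ideas in the proofs are borrowed. Passing a solution along wave packets of increasing frequency is the device behind the classical counterexamples to unique continuation \cite{Pl,Ho}. Volterra equations of the first kind are known to lose uniqueness when their kernels are not regular enough; see for instance \cite{KC}. Their reduction to equations of the second kind, which we use for Theorem \ref{thB}, goes back to Volterra; see \cite{GLS} for the general theory. The final iteration adapts the method of Lebeau and Robbiano \cite{LR}.

The contributions of this paper are the following.
\begin{itemize}
\item We construct a signed cohort, born during an arbitrarily short time, whose offspring is \emph{exactly} a prescribed smooth function. This costs an arbitrarily small change of mortality in $C^\gamma$, $\gamma<\min(p,q)$, and all bounds are polynomial (Lemma \ref{one}).
\item We combine infinitely many such cohorts in one seasonal mortality, which makes the system null controllable for all habitats and control regions at once.
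\item We show that the regularity obtained is optimal when $q\ge p$.
\end{itemize}

The rest of the paper is arranged as follows.
\begin{itemize}
\item {\bf Section \ref{s4}} constructs the mortality and the control of Theorem \ref{thA}.
\item {\bf Section \ref{s5}} proves Theorem \ref{thB}.
\item {\bf Section \ref{s6}} lists the questions left open.
\item {\bf Appendix \ref{app}} contains some elementary Fourier estimates.
\end{itemize}

\section{Proof of null controllability by birth control}\label{s4}

We fix $\gamma$ and $P$ as in Theorem \ref{thA}, and set
\[
p_0=\min(p,q),\qquad p_1=\max(p,q),\qquad \varepsilon=p_0-\gamma>0,
\]
\[
\bar a=\frac{a_b+a_f}2,\qquad \rho=\min\Bigl\{1,\ \frac P3,\ \frac{a_f-a_b}{10}\Bigr\},\qquad
\Sigma=\{(t,s)\in\R^2:\ a_b\le t-s\le a_f\}.
\]
Note that $[\bar a-5\rho,\bar a+5\rho]\subset[a_b,a_f]$.

We look for the survival factor in the form $E=1+\theta$, with $\theta$ small in $C^{\gamma+1}$ and supported in $\Sigma$. The offspring of a scalar birth profile $c$ is then
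\[
\cK_\theta c=k*c+\cR_\theta c,\qquad (\cR_\theta c)(t)=\int_\R k(t-s)\,\theta(t,s)\,c(s)\,ds .
\]
The threshold comes from the following comparison. If $c$ has size one and oscillates at frequency $N$, then $k*c$ has size $N^{-1-p_0}$. A function $\theta$ that oscillates together with $c$ and has amplitude $N^{-1-p_0}$ can cancel this offspring. Its norm in $C^{\gamma+1}$ is of order $N^{\gamma-p_0}$, which is small.

\subsection{A cohort with prescribed offspring}

Fix $\phi\in C_c^\infty((-1,1))$, real-valued and equal to $1$ on $[-\frac12,\frac12]$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{elem}
Let $0<d\le1$, $N\ge d^{-2}$ and $s'\in\R$, and let $r\ge0$ be an integer. The following estimates hold with constants independent of $d$, $N$ and $s'$.
\begin{itemize}
\item[(i)] $|\hat k(\xi)|\le C(1+|\xi|)^{-1-p_0}$ on $\R$, and $|(1/k)^{(r)}|\le C_r\,d^{-p_1-r}$ on $[a_b+d,a_f-d]$.
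\item[(ii)] The wave packet $w(s)=\phi\bigl((s-s')/d\bigr)\cos\bigl(N(s-s')\bigr)$ satisfies
\[
\|w\|_{L^2}^2\ge \frac d4,\quad \|w\|_{C^r}\le C_rN^r,\quad \|w\|_{H^{-r}}\le C_rN^{-r},\quad \|k*w\|_{C^r}\le C_rN^{r-1-p_0}.
\]
\end{itemize}
\end{lemma}

A single packet cannot cancel its own offspring near the ends of the fertile window, because $k$ vanishes there. We therefore use a two-sided sequence of packets. Each one cancels the late offspring of its left neighbour and the early offspring of its right neighbour.

\begin{lemma}\label{one}
Let $I=[s_0-\delta,s_0+\delta]$ with $0<\delta\le\rho$, let $N\ge64\delta^{-2}$ and let $S>0$. Let $g\in C_c^\infty(\R)$ satisfy, for some sequence $(B_r)$,
\begin{equation}\label{hypg}
\|g\|_{C^r}\le B_rSN^r\quad(r\ge0),\qquad |t-s-\bar a|\le3\rho\quad(t\in\supp g,\ s\in I).
\end{equation}
Then there are $u\in C^\infty(\R)$ supported in $I$, and $\theta\in C^{\gamma+1}(\R^2)$ supported in $\Sigma\cap(\R\times I)$, such that
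\begin{equation}\label{exact}
\cK_\theta u=g\quad\text{on }\R,
\end{equation}
and, for all integers $r\ge0$,
\begin{align}
\|u\|_{C^r}&\le C_r\,SN^{1+p_0}N^r,\label{estu}\\
\|\theta\|_{C^{\gamma+1}}+\|\cR_\theta\|_{H^r(\R)\to H^{r+1}(\R)}&\le C_r\,\delta^{-1-p_1}N^{-\varepsilon}.\label{estth}
\end{align}
The constants $C_r$ depend only on $r$, $k$, $\gamma$, $\rho$ and the sequence $(B_r)$.
\end{lemma}

\begin{proof}
{\bf Step 1: the cohort.} Let $D=\max\{4,2^{(4+p_1)/\varepsilon}\}$. For $l\in\Z$ put
\[
s_l=s_0+\sgn(l)(1-2^{-|l|})\delta,\quad d_l=2^{-|l|}\frac\delta8,\quad N_l=D^{|l|}N,\quad \alpha_l=2^{-l^2}SN^{1+p_0}.
\]
The intervals $I_l=[s_l-d_l,s_l+d_l]$ lie in $I$ and are ordered from left to right. Moreover,
\begin{equation}\label{geom}
\operatorname{dist}(I_l,I_{l\pm1})\ge d_l,\qquad N_l\ge d_l^{-2},\qquad \frac{\alpha_{l\pm1}}{\alpha_l}\le4^{|l|},\qquad \frac1D\le\frac{N_{l\pm1}}{N_l}\le D.
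\end{equation}
Let $w_l$ be the packet of Lemma \ref{elem} with parameters $s_l,d_l,N_l$. It is supported in $I_l$. Define
\[
u=\sum_{l\in\Z}\alpha_lw_l .
\]
Since $\sum_l2^{-l^2}D^{r|l|}<\infty$ for every $r$, the function $u$ is smooth and satisfies \eqref{estu}.

\smallskip
{\bf Step 2: the survival factor.} Let $\chi_+$ be a translate of a fixed smooth step function, equal to $0$ for $t\le s_0+\bar a-\rho$ and to $1$ for $t\ge s_0+\bar a+\rho$. Let $\chi_-=1-\chi_+$ and
\[
G_l=\one_{\{l=0\}}\,g-\alpha_{l-1}\,\chi_+\,(k*w_{l-1})-\alpha_{l+1}\,\chi_-\,(k*w_{l+1}).
\]
We claim that
\begin{equation}\label{lag}
a_b+d_l\le t-s\le a_f-d_l\qquad\text{for }t\in\supp G_l,\ s\in I_l .
\end{equation}
For the first term of $G_l$, this follows from \eqref{hypg}. On the support of the second term we have $s_0+\bar a-\rho\le t\le\max I_{l-1}+a_f$, and hence $\bar a-2\rho\le t-s\le a_f-d_l$. On the support of the third term we have $\min I_{l+1}+a_b\le t\le s_0+\bar a+\rho$, and hence $a_b+d_l\le t-s\le\bar a+2\rho$. Since $d_l\le\rho$, the claim follows.

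By \eqref{lag}, the formula
\[
\theta_l(t,s)=\frac{G_l(t)}{\alpha_l}\cdot\frac{w_l(s)}{\|w_l\|_{L^2}^2}\cdot\frac1{k(t-s)},
\]
extended by zero where $k(t-s)=0$, defines a smooth function with compact support in $\Sigma\cap(\R\times I_l)$. We set $\theta=\sum_l\theta_l$.

\smallskip
{\bf Step 3: estimates.} Lemma \ref{elem}, \eqref{hypg} and \eqref{geom} give
\begin{equation}\label{estG}
\|G_l/\alpha_l\|_{C^r}\le C_r\,4^{|l|}N_l^{r-1-p_0}.
\end{equation}
We apply the Leibniz rule, using \eqref{lag}, Lemma \ref{elem} and $d_l^{-1}\le N_l$. This gives
\[
\|\theta_l\|_{C^r}\le C_r\,4^{|l|}d_l^{-1-p_1}N_l^{r-1-p_0}
\]
for every integer $r\ge0$. Interpolation between two consecutive integers yields
\[
\|\theta_l\|_{C^{\gamma+1}}\le C\,4^{|l|}d_l^{-1-p_1}N_l^{-\varepsilon}.
\]
The operator $\cR_{\theta_l}$ has rank at most one:
\[
\cR_{\theta_l}c=\frac{G_l}{\alpha_l\|w_l\|_{L^2}^2}\int_\R w_l\,c .
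\]
The support of $G_l$ has diameter at most $a_f$. Thus \eqref{estG} and Lemma \ref{elem} give
\[
\|\cR_{\theta_l}\|_{H^r\to H^{r+1}}\le C_r\,4^{|l|}N_l^{r-p_0}\,d_l^{-1}N_l^{-r}\le C_r\,4^{|l|}d_l^{-1-p_1}N_l^{-\varepsilon}.
\]
By the choice of $D$, we have $4^{|l|}d_l^{-1-p_1}N_l^{-\varepsilon}\le C2^{-|l|}\delta^{-1-p_1}N^{-\varepsilon}$. Summing over $l$ proves \eqref{estth}.

Finally, the $w_l$ have disjoint supports, so $\cR_{\theta_l}u=G_l$. Therefore
\[
\cR_\theta u=\sum_lG_l=g-\sum_l\alpha_l(\chi_++\chi_-)(k*w_l)=g-k*u,
\]
all series being uniformly convergent. This is \eqref{exact}.
\end{proof}

\subsection{Construction of the seasonal mortality}

The control will act on the intervals
\[
J_j=[\sigma_j,\sigma_j+\tau_j],\qquad \tau_j=\frac{\rho}{4j^2},\qquad \sigma_1=0,\qquad \sigma_{j+1}=\sigma_j+2\tau_j\qquad(j\ge1).
\]
They are disjoint and contained in $[0,\rho]$. The births to be cancelled will be collected in a later window $W$, defined by
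\[
T_1=\bar a+\frac{\bar a^2}\rho,\qquad W=[T_1,T_1+1+a_f],\qquad T_2=T_1+2+a_f .
\]
Let $(e_i)_{i\ge1}$ be the real trigonometric orthonormal basis of $L^2(T_1-1,T_2)$, ordered by frequency. Choose finitely many points $t_\iota\in W$ and functions $\chi_\iota\in C_c^\infty((t_\iota-\rho,t_\iota+\rho))$ such that $\sum_\iota\chi_\iota=1$ on $W$. Put
\[
g_i=e_i\sum_\iota\chi_\iota .
\]
The $g_i$ are bounded in $L^2(\R)$. Every $h\in L^2(\R)$ supported in $W$ satisfies
\begin{equation}\label{expand}
h=\sum_{i\ge1}g_i\int_W h\,e_i .
\end{equation}

\begin{proposition}\label{constr}
There are an integer $Q\ge1$ and a constant $C_*$, depending only on $k$, $\gamma$ and $P$, with the following property. Let $n_0$ be a sufficiently large integer and let $n_j=n_0^{2^j}$. Then there is $\theta\in C^{\gamma+1}(\R^2)$, supported in $\Sigma$, such that:
\begin{itemize}
\item[(a)] $\theta(t+P,s+P)=\theta(t,s)$ and $\|\theta\|_{C^{\gamma+1}}\le C_*/n_0$;
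\item[(b)] for all integers $r\ge0$ and all $t'<t''$, the operator $\cK_\theta$ is bounded from $H^r(t'-a_f,t'')$ to $H^{r+1}(t',t'')$;
\item[(c)] for $j\ge1$ and $1\le i\le n_j$, there are smooth functions $u_{j,i}$ supported in $J_j$, and $c_{j,i}$ supported in $[0,T_2]$, such that
\[
u_{j,i}-g_i=(\Id-\cK_\theta)c_{j,i},\qquad \|u_{j,i}\|_{C^r}\le C_r\,n_j^{Q(r+1)},
\]
with $C_r$ independent of $i$ and $j$.
\end{itemize}
\end{proposition}

\begin{proof}
We link $J_j$ to each function $\chi_\iota e_i$ by a chain of generations. Let $\ell_\iota=\lfloor t_\iota/\bar a\rfloor$ and $a_\iota=t_\iota/\ell_\iota$. Since $t_\iota\ge T_1$, we have $\ell_\iota\ge\bar a/\rho$, and so $\bar a\le a_\iota\le\bar a+\rho$.

\smallskip
{\bf Step 1: the birth intervals.} To each quadruple $(j,i,\iota,\ell)$ with $j\ge1$, $1\le i\le n_j$ and $0\le\ell<\ell_\iota$, we assign a closed interval of radius $n_j^{-2}$,
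\[
I_{j,i,\iota,\ell}\subset[\ell a_\iota-\rho,\ \ell a_\iota+\rho].
\]
We require that $I_{j,i,\iota,0}\subset J_j$, and that all these intervals be pairwise disjoint modulo $P$.

This is possible when $n_0$ is large. For each $j$ there are at most $Cn_j$ quadruples. The intervals with $\ell=0$ fit into $J_j$, because $\sup_jj^2/n_j\to0$ as $n_0\to\infty$. For $\ell\ge1$, the inequality $P\ge3\rho$ shows that $[\ell a_\iota-\rho,\ell a_\iota+\rho]$ contains an open interval of length $\rho/2$ disjoint from $[0,\rho]+P\Z$. We place the intervals with $\ell\ge1$ there one at a time, in order of nondecreasing $j$. An interval already placed, with first index $j'\le j$, excludes a set of centres of measure at most $4n_{j'}^{-2}$. The total measure excluded is at most $C\sum_{j'}n_{j'}^{-1}\le C/n_0$, which is less than $\rho/2-2n_j^{-2}$. So an admissible centre always remains. All the intervals lie in $[0,T_2]$.

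\smallskip
{\bf Step 2: the chains.} Let $Q_0=\max\{5,(4+2p_1)/\varepsilon\}$. Fix $(j,i,\iota)$, and put $\delta=n_j^{-2}$ and $N=n_j^{Q_0}$. For large $n_0$,
\[
\delta\le\rho,\qquad N\ge64\delta^{-2},\qquad \delta^{-1-p_1}N^{-\varepsilon}\le n_j^{-2}.
\]
We start from $u^{(\ell_\iota)}=\chi_\iota e_i$. This function is supported in $[\ell_\iota a_\iota-\rho,\ell_\iota a_\iota+\rho]$, and its $C^r$ norm is at most $C_rn_j^r\le C_rN^r$. For $\ell=\ell_\iota-1,\dots,0$ in turn, we apply Lemma \ref{one} with
\[
I=I_{j,i,\iota,\ell},\qquad g=u^{(\ell+1)},\qquad S=N^{(\ell_\iota-\ell-1)(1+p_0)} .
\]
The size condition in \eqref{hypg} is passed from one step to the next by \eqref{estu}. The support condition holds because $|t-s-a_\iota|\le2\rho$ for $t\in\supp g$ and $s\in I$. We obtain functions $u^{(\ell)}$ and $\theta^{(\ell)}$ with $\cK_{\theta^{(\ell)}}u^{(\ell)}=u^{(\ell+1)}$ and
\begin{equation}\label{chain}
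\|\theta^{(\ell)}\|_{C^{\gamma+1}}+\|\cR_{\theta^{(\ell)}}\|_{H^r\to H^{r+1}}\le C_r\,n_j^{-2},\qquad
\|u^{(0)}\|_{C^r}\le C_r\,n_j^{Q(r+1)}.
\end{equation}
Here $Q$ is a fixed integer with $Q\ge Q_0(1+p_0)\max_\iota\ell_\iota$. The number of steps is bounded, so the constants do not depend on $j$, $i$ or $n_0$.

\smallskip
{\bf Step 3: summation.} Let $\theta(t,s)$ be the sum of the functions $\theta^{(\ell)}(t-nP,s-nP)$ over all quadruples and all $n\in\Z$. For a fixed quadruple, the supports of these translates are at distance at least $P/3$ from one another. Hence \eqref{chain} gives
\[
\|\theta\|_{C^{\gamma+1}}\le C\sum_jn_j\cdot n_j^{-2}\le C_*/n_0,
\]
which proves (a).

For (b), note that the values of $\cK_\theta c$ on $(t',t'')$ depend only on those of $c$ on $(t'-a_f,t'')$. Extend $c$ to an element of $H^r(\R)$ supported in a fixed bounded interval. Convolution with $k$ maps $H^r(\R)$ to $H^{r+1}(\R)$, by Lemma \ref{elem}(i). Only a bounded number of values of $n$ contribute to $\cR_\theta c$, and the operator norms in \eqref{chain} are summable over the quadruples. This proves (b).

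By disjointness modulo $P$, we have $\theta=\theta^{(\ell)}$ on $\R\times I_{j,i,\iota,\ell}$. Hence $\cK_\theta u^{(\ell)}=u^{(\ell+1)}$, and
\[
u^{(0)}-\chi_\iota e_i=(\Id-\cK_\theta)\bigl(u^{(0)}+\dots+u^{(\ell_\iota-1)}\bigr).
\]
Summing over $\iota$ gives (c).
\end{proof}

We now define the mortality. For $n_0$ large we have $|\theta|\le\frac12$. Writing $\partial_1$ for the derivative in the first variable, we set
\begin{equation}\label{defm}
m_0(a,t)=-\frac{\partial_1\theta}{1+\theta}(t,t-a),\qquad m=m_0+\|m_0\|_{L^\infty}.
\end{equation}
Then $m$ is nonnegative and $P$-periodic in $t$, and $\|m\|_{C^\gamma}\le C/n_0$. We fix $n_0$ so that this norm is at most $\eta$. Neither $\Omega$ nor $\omega$ has entered the construction.

If $(y,v)$ solves \eqref{sys} with mortality $m_0$, then $e^{-t\|m_0\|_{L^\infty}}(y,v)$ solves it with mortality $m$. It is therefore enough to control the system with $m_0$. Since $\theta$ is continuous and supported in $\Sigma$, it vanishes on the diagonal. Consequently,
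\begin{equation}\label{Eth}
\exp\Bigl(-\int_s^tm_0(r-s,r)\,dr\Bigr)=1+\theta(t,s),\qquad 0\le t-s\le A .
\end{equation}

\subsection{Sources with the same final effect}

From now on $\theta$ is fixed, $\cK=\cK_\theta$, and constants may depend on $n_0$, $\Omega$ and $\omega$. Set
\[
M=2Q+4,\qquad R=M+2,\qquad T_3=T_2+A .
\]
Let $t_0$ be the largest element of $P\Z$ with $t_0\le-(R+1)a_f$. The control time will be
\[
T=T_3-t_0,
\]
which depends only on $k$, $A$, $\gamma$ and $P$. By periodicity, we may study the system on $(t_0,T_3)$ instead of $(0,T)$.

When $\cK$ is applied to a function on $(t_0,T_3)$, that function is extended by zero for $t<t_0$. Since $\cK$ is a Volterra operator with bounded kernel, $\Id-\cK$ is an automorphism of $L^2(t_0,T_3;X)$. Hence
\[
\cZ=\bigl\{(\Id-\cK)c:\ c\in L^2(t_0,T_3;X),\ c=0\text{ on }(T_2,T_3)\bigr\}
\]
is a closed subspace. We write $f\sim\tilde f$ if $f-\tilde f\in\cZ$. This relation is compatible with sums and with limits in $L^2$. As the kernel of $\cK$ is scalar, it is also preserved when a fixed bounded operator on $X$ is applied to both sides. Proposition \ref{constr}(c) gives
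\begin{equation}\label{key}
u_{j,i}\,z\sim g_i\,z\qquad\text{for all }z\in X,\ j\ge1,\ i\le n_j .
\end{equation}

\begin{lemma}\label{reduce}
Let $f\in L^2(t_0,T_3;X)$ vanish for $t>T_1$, and suppose that
\[
\|f\|_*:=\|f\|_{L^2(t_0,T_3;X)}+\|f\|_{H^R(T_1-Ra_f,\,T_2;X)}<\infty .
\]
Then there are $z_i\in X$, depending linearly on $f$, such that
\[
f\sim\sum_{i\ge1}g_iz_i,\qquad \sum_{i\ge1}i^M\|z_i\|\le C\|f\|_* .
\]
\end{lemma}

\begin{proof}
Let $c=(\Id-\cK)^{-1}f$. Fix a smooth function $\zeta$, equal to $1$ for $t\le T_1$ and to $0$ for $t\ge T_1+1$, and put
\[
h=f-(\Id-\cK)(\zeta c)=(\Id-\cK)\bigl((1-\zeta)c\bigr).
\]
The first expression shows that $h\sim f$ and that $h=0$ for $t>T_1+1+a_f$. The second shows that $h=0$ for $t<T_1$. Thus $h$ is supported in $W$. By \eqref{expand}, $h=\sum_ig_iz_i$ with $z_i=\int_Wh\,e_i$.

Let $\varphi\in X$ be a unit vector, and write $c_\varphi=\langle c,\varphi\rangle$, and likewise for $f$ and $h$. We have $c_\varphi=f_\varphi+\cK c_\varphi$ and $\|c_\varphi\|_{L^2}\le C\|f\|_*$. Proposition \ref{constr}(b) gives, by induction on $r=0,\dots,R$,
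\[
\|c_\varphi\|_{H^r(T_1-(R-r)a_f,\,T_2)}\le C\|f\|_* .
\]
So $(1-\zeta)c_\varphi$ has norm at most $C\|f\|_*$ in $H^R(-\infty,T_2)$. Using (b) once more, we get $\|h_\varphi\|_{H^R(T_1-1,T_2)}\le C\|f\|_*$. Since $h_\varphi$ has compact support in $(T_1-1,T_2)$, integration by parts gives $|\langle z_i,\varphi\rangle|\le Ci^{-R}\|f\|_*$. The constant does not depend on $\varphi$, and $R=M+2$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}

If a source $f$ vanishes for $t>\sigma$, we write
\[
f^{[\sigma]}(t)=e^{(\sigma-t)\Delta}f(t)\quad(t\le\sigma),\qquad f^{[\sigma]}(t)=0\quad(t>\sigma).
\]
Then $e^{\tau\Delta}f^{[\sigma]}=f^{[\sigma+\tau]}$ for $\tau\ge0$. By \eqref{ren} and \eqref{Eth}, the function $c(t)=e^{(T_3-t)\Delta}b(t)$, $t_0<t<T_3$, solves
\[
(\Id-\cK)c=(F+\one_\omega v)^{[T_3]} .
\]
In view of \eqref{null} and the injectivity of the heat semigroup, it suffices to find $v$ such that
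\begin{equation}\label{goal}
(F+\one_\omega v)^{[T_3]}\sim0 .
\end{equation}

Put $\Lambda_j=3^j$, $\Pi_j=\Pi_{\Lambda_j}$ and $L_j=L_{\Lambda_j}$. Since $\log n_j=2^j\log n_0$, we have
\begin{equation}\label{scales}
\sqrt{\Lambda_j}=o(\log n_j),\qquad \log n_j=o(\tau_j\Lambda_j)\qquad\text{as }j\to\infty .
\end{equation}

{\bf Step 1: the induction.} We construct controls $v_j$ supported in $J_j$, and vectors $z_{j,i}\in X$, such that
\begin{equation}\label{ind}
\Bigl(F+\sum_{j'<j}\one_\omega v_{j'}\Bigr)^{[\sigma_j]}\sim\sum_{i\ge1}g_i\,z_{j,i},
\end{equation}
and such that the quantities
\[
Y_j=\sum_{i\ge1}i^M\|z_{j,i}\|,\qquad Z_j=\sum_{i\ge1}\|z_{j,i}\|\le Y_j
\]
are finite.

By \eqref{F}, the source $F$ vanishes after the time $t_0+a_f\le-Ra_f$. In particular, $F^{[0]}$ is defined and vanishes on $(T_1-Ra_f,T_3)$. Lemma \ref{reduce} gives \eqref{ind} for $j=1$, with $Y_1\le C\|y_0\|_H$.

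Assume \eqref{ind} at rank $j$, and define
\begin{equation}\label{vj}
v_j(t)=-\sum_{i\le n_j}u_{j,i}(t)\,L_j\,e^{(t-\sigma_j)\Delta}\,\Pi_jz_{j,i}.
\end{equation}
By \eqref{L} and \eqref{key}, the low frequencies of this control satisfy
\begin{equation}\label{low}
\Pi_j(\one_\omega v_j)^{[\sigma_{j+1}]}=-\sum_{i\le n_j}u_{j,i}\,e^{2\tau_j\Delta}\Pi_jz_{j,i}\sim-\sum_{i\le n_j}g_i\,e^{2\tau_j\Delta}\Pi_jz_{j,i}.
\end{equation}
The remainder $f_j=(\Id-\Pi_j)(\one_\omega v_j)^{[\sigma_{j+1}]}$ is smooth in time and supported in $J_j$. For $t\in J_j$ we have $\sigma_{j+1}-t\ge\tau_j$. The spectral theorem then gives the operator bounds
\[
\bigl\|\partial_t^r\,e^{(\sigma_{j+1}-t)\Delta}(\Id-\Pi_j)\bigr\|\le C_r\,\tau_j^{-r}e^{-\tau_j\Lambda_j/2},\qquad
\bigl\|\partial_t^r\,e^{(t-\sigma_j)\Delta}\Pi_j\bigr\|\le\Lambda_j^r .
\]
Together with \eqref{L}, Proposition \ref{constr}(c) and \eqref{scales}, these yield
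\[
\|f_j\|_*\le C\,n_j^{Q(R+1)}\Bigl(\frac{\Lambda_j}{\tau_j}\Bigr)^Re^{C\sqrt{\Lambda_j}-\tau_j\Lambda_j/2}\,Z_j\le C\,n_j^{-M}Z_j ,
\]
with $C$ independent of $j$. By Lemma \ref{reduce},
\begin{equation}\label{high}
f_j\sim\sum_{i\ge1}g_i\,z'_{j,i},\qquad \sum_{i\ge1}i^M\|z'_{j,i}\|\le C\,n_j^{-M}Z_j .
\end{equation}
We apply $e^{2\tau_j\Delta}$ to \eqref{ind}, and add \eqref{low} and \eqref{high}. This gives \eqref{ind} at rank $j+1$, with
\begin{equation}\label{rec}
z_{j+1,i}=
\begin{cases}
e^{2\tau_j\Delta}(\Id-\Pi_j)z_{j,i}+z'_{j,i},& i\le n_j,\\[1mm]
e^{2\tau_j\Delta}z_{j,i}+z'_{j,i},& i>n_j .
\end{cases}
\end{equation}

{\bf Step 2: convergence.} From \eqref{high} and \eqref{rec} we get $Y_{j+1}\le(1+Cn_j^{-M})Y_j$. Hence $Y_j\le C\|y_0\|_H$ for all $j$. The same formulas, with \eqref{scales}, give
\[
Z_{j+1}\le\bigl(e^{-2\tau_j\Lambda_j}+n_j^{-M}+Cn_j^{-M}\bigr)Y_j\le C\,n_j^{-M}\|y_0\|_H .
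\]
Since $n_{j+1}=n_j^2$ and $M=2Q+4$, it follows that
\begin{equation}\label{Zj}
Z_j\le C\,n_j^{-Q-2}\|y_0\|_H\qquad(j\ge1).
\end{equation}
We insert this in \eqref{vj} and use \eqref{L} and \eqref{scales}:
\[
\sup_t\|v_j(t)\|_{L^2(\omega)}\le C\,n_j^Q\,e^{C\sqrt{\Lambda_j}}\,Z_j\le C\,n_j^{-1}\|y_0\|_H .
\]
Thus $v=\sum_jv_j$ converges uniformly. It is continuous in time, linear in $y_0$, supported in $[0,\rho]$, and it satisfies \eqref{cost}.

Finally, apply $e^{(T_3-\sigma_j)\Delta}$ to \eqref{ind} and let $j\to\infty$. The left side tends to $(F+\one_\omega v)^{[T_3]}$ in $L^2(t_0,T_3;X)$. The right side tends to zero, by \eqref{Zj}. Since $\cZ$ is closed, \eqref{goal} holds. \qed

\section{Proof of the lack of null controllability}\label{s5}

If the population disappears, then the last cohorts to be born have no offspring at ages near $a_f$. This is a Volterra equation of the first kind. The next lemma shows that it has only the zero solution when $m$ is regular enough.

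\begin{lemma}\label{volt}
Suppose that $\gamma>p$, or that $\gamma=p$ is an integer. Let $I=[s_*-\delta,s_*]$, and let $G$ be continuous on $[0,2\delta]\times I$, with
\[
G(0,s)>0\quad(s\in I),\qquad \sup_{s\in I}\|G(\cdot,s)\|_{C^{\gamma+1}([0,2\delta])}<\infty .
\]
If $c\in L^2(I)$ satisfies
\begin{equation}\label{first}
\int_\sigma^{s_*}(s-\sigma)^p\,G(s-\sigma,s)\,c(s)\,ds=0\qquad\text{for a.e. }\sigma\in I,
\end{equation}
then $c=0$.
\end{lemma}

\begin{proof}
{\bf Step 1: factorization of the kernel.} Choose $\psi\in C_c^\infty((\delta/2,2\delta))$ such that $\sum_{j\ge0}\psi(2^j\tau)=1$ for $0<\tau\le\delta$. For $s\in I$ put
\[
h_{s,j}(\tau)=\psi(2^j\tau)\,\tau^p\bigl(G(\tau,s)-G(0,s)\bigr),\qquad h_s=\sum_{j\ge0}h_{s,j}.
\]
The rescaled functions
\[
2^{j(p+1)}h_{s,j}(2^{-j}\tau)=\psi(\tau)\,\tau^p\cdot2^j\bigl(G(2^{-j}\tau,s)-G(0,s)\bigr)
\]
are supported in $[\delta/2,2\delta]$ and are bounded in $C^{\gamma+1}$, uniformly in $j$ and $s$. By the assumption on $\gamma$, they are bounded in $H^{p+1}(\R)$. Scaling back gives $\|h_{s,j}\|_{H^{p+1}}\le C2^{-j/2}$. So $h_s$ is supported in $[0,\infty)$ and is bounded in $H^{p+1}(\R)$, uniformly in $s$.

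Let $\tilde h_s$ be the Laplace transform of $h_s$. By the Paley--Wiener theorem, $\lambda^{p+1}\tilde h_s(\lambda)/\Gamma(p+1)$ is the Laplace transform of a function $V_s\in L^2(0,\infty)$, and $\|V_s\|_{L^2}\le C\|h_s\|_{H^{p+1}}\le C$. The Laplace transform of $\tau^p$ is $\Gamma(p+1)\lambda^{-p-1}$. Therefore
\begin{equation}\label{fact}
\tau^pG(\tau,s)=\tau^pG(0,s)+\int_0^\tau(\tau-\tau')^p\,V_s(\tau')\,d\tau',\qquad 0\le\tau\le\delta .
\end{equation}
The map $s\mapsto h_s$ is continuous in $L^2$ and bounded in $H^{p+1}$. Hence $s\mapsto V_s$ is weakly continuous, and $V_s(\tau)$ has a jointly measurable version.

\smallskip
{\bf Step 2: an equation of the second kind.} By \eqref{fact} and Fubini's theorem, \eqref{first} becomes
\[
\int_\sigma^{s_*}(r-\sigma)^p\Bigl[G(0,r)c(r)+\int_r^{s_*}V_s(s-r)\,c(s)\,ds\Bigr]dr=0\qquad\text{for a.e. }\sigma\in I .
\]
The Riemann--Liouville integral of order $p+1$ is injective on $L^2(I)$, so the bracket vanishes almost everywhere. By the Cauchy--Schwarz inequality,
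\[
|c(r)|^2\le\Bigl(C\int_r^{s_*}|V_s(s-r)|^2\,ds\Bigr)\int_r^{s_*}|c(s)|^2\,ds .
\]
The factor in parentheses is integrable in $r$ over $I$, because $\|V_s\|_{L^2}\le C$. Gronwall's lemma gives $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Here $t_0=0$, and we write $s^+=\max(s,0)$. Extend $v$ by zero for $t>T$. By \eqref{null} and uniqueness for \eqref{ren}, we have $b=0$ on $(T-A,\infty)$.

Suppose that $b$ is not zero almost everywhere on $(-a_f,\infty)$. Let $s_*\in(-a_f,\infty)$ be the upper end of its essential support. For almost every $t\in(s_*^+,s_*+a_f)$, equation \eqref{ren} reads
\[
0=\one_\omega v(t)+e^{(t-s_*^+)\Delta}z(t),\qquad
z(t)=\int_{t-a_f}^{s_*}k(t-s)\,E(t,s)\,e^{(s_*^+-s^+)\Delta}\,b(s)\,ds .
\]
Thus $e^{(t-s_*^+)\Delta}z(t)$ vanishes on $\Omega\setminus\omega$. By Lemma \ref{heat}(i),
\begin{equation}\label{zzero}
z(t)=0\qquad\text{for a.e. }t\in(s_*^+,s_*+a_f).
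\end{equation}

Choose $\delta>0$ with $3\delta<\min(a_f-a_b,\ a_f+s_*)$, and let $I=[s_*-\delta,s_*]$. Let $\varphi$ be a Neumann eigenfunction. For $s\in I$ and $0\le\tau\le2\delta$, set
\[
c(s)=\bigl\langle e^{(s_*^+-s^+)\Delta}b(s),\varphi\bigr\rangle,\qquad
G(\tau,s)=(a_f-a_b-\tau)^q\,\kappa(a_f-\tau)\,E(s+a_f-\tau,s).
\]
We have $c\in L^2(I)$, since $s_*-\delta>-A$. The function $G$ is continuous and positive. It is bounded in $C^{\gamma+1}$ with respect to $\tau$, uniformly in $s$, because $\partial_t\log E(t,s)=-m(t-s,t)$.

Taking $t=\sigma+a_f$ with $\sigma\in I$ in \eqref{zzero}, and using $(H_2)$, we obtain \eqref{first}. Lemma \ref{volt} gives $c=0$. This holds for every element $\varphi$ of an eigenbasis, so $b=0$ almost everywhere on $I$. This contradicts the definition of $s_*$.

Hence $b=0$ on $(-a_f,\infty)$. On $(-a_f,0)$, this means that $y_0=0$ in $\Omega\times(0,a_f)$. On $(0,\infty)$, it gives $v=0$ by \eqref{ren}.
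\end{proof}

\section{Open Problems and Comments}\label{s6}

When $q\ge p$, null controllability by localized birth control is possible for mortalities below the regularity $C^p$ and impossible above it. The mortalities we construct are very special, and nothing is claimed about a given rough mortality. The following points mark the limits of our results.

\begin{itemize}
\item \emph{Positivity.} Let $|\Omega\setminus\omega|>0$. If $b\ge0$, the integrand defining $z$ in \eqref{zzero} is nonnegative, so the conclusion of Theorem \ref{thB} holds for every continuous bounded $m$. Hence, unless $y_0$ vanishes below the age $a_f$, the states of Theorem \ref{thA} must change sign. By linearity, they can be read as differences of two populations: the theorem steers any population exactly onto any uncontrolled trajectory. We do not know when this can be done with a nonnegative controlled population.
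\item \emph{The remaining exponents.} We leave open the endpoint $\gamma=p$ for non-integer $p$, and the range $q\le\gamma<p$ when $q<p$. For the rates used in the simulations of \cite{BS}, one has $q=2$ and $p=2+\frac1{50}$, so only $2\le\gamma\le2.02$ is undecided.
\item \emph{The control time.} The time given by our proof is of order $1/(\min(p,q)-\gamma)$ as $\gamma\to\min(p,q)$. Must the minimal time tend to infinity as well?
\item \emph{Flat fertility.} If $k$ vanishes to infinite order at both ends of the fertile window, can null controllability be obtained with $m\in C^\infty$?
\item \emph{Heterogeneous fertility.} Both proofs use that the vital rates commute with the diffusion. We do not know whether a time-independent fertility $\beta(x,a)$ of class $C^1$, with reproduction outside $\omega$, can make the system null controllable with $m=0$.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{elem}}\label{app}

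(i) Use a smooth dyadic partition of unity near $a_b$ and near $a_f$. It writes $k$ as a smooth compactly supported function plus pieces $k_j$, each supported at distance comparable to $2^{-j}$ from one endpoint. By $(H_2)$, $|k_j^{(n)}|\le C_n2^{j(n-p_0)}$ for every $n$. Integration by parts gives
\[
|\hat k_j(\xi)|\le C_n\,2^{-j(1+p_0)}\bigl(1+2^{-j}|\xi|\bigr)^{-n}.
\]
We take $n>1+p_0$, and sum separately over $2^j\le|\xi|$ and $2^j>|\xi|$. This gives the bound on $\hat k$. The bound on the derivatives of $1/k=(a-a_b)^{-q}(a_f-a)^{-p}/\kappa$ follows from the Leibniz rule.

(ii) Since $\phi=1$ on $[-\frac12,\frac12]$,
\[
\|w\|_{L^2}^2\ge\int_{-d/2}^{d/2}\cos^2(Ns)\,ds=\frac d2\Bigl(1+\frac{\sin Nd}{Nd}\Bigr)\ge\frac d4 .
\]
The $C^r$ bound on $w$ follows from $d^{-1}\le N$. Next,
\[
|\hat w(\xi)|\le\frac d2\Bigl(\bigl|\hat\phi(d(\xi-N))\bigr|+\bigl|\hat\phi(d(\xi+N))\bigr|\Bigr).
\]
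For $\xi=\pm N+\xi'/d$ we have
\begin{equation}\label{peetre}
\frac N{4(1+|\xi'|)^2}\le1+|\xi|\le2N(1+|\xi'|).
\end{equation}
The upper bound follows from $d^{-1}\le N$. For the lower bound, either $|\xi'|\le Nd/2$, in which case $|\xi|\ge N/2$, or else $4|\xi'|^2>N^2d^2\ge N$. Since $\hat\phi$ is a Schwartz function, \eqref{peetre} gives, for every real $\alpha$,
\[
\int_\R(1+|\xi|)^\alpha|\hat w(\xi)|\,d\xi\le C_\alpha N^\alpha,\qquad
\int_\R(1+|\xi|)^{2\alpha}|\hat w(\xi)|^2\,d\xi\le C_\alpha\,d\,N^{2\alpha}.
\]
The second inequality with $\alpha=-r$ bounds $\|w\|_{H^{-r}}$. The first with $\alpha=r-1-p_0$, combined with (i) and Fourier inversion, bounds $\|k*w\|_{C^r}$. \qed

\end{document}
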